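# Smoothed Analysis of Row Normalization in Muon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Lin (2026) proved that NorMuon, which normalizes the rows of Muon's update, can need $m$ times as many iterations as Muon on $m\times n$ matrices. They compared this with the bad worst case of the simplex method. The comparison suggests a question: *Does the factor $m$ survive a random perturbation of the matrix being orthogonalized?* For $m\ge n$ and Gaussian perturbations of relative nuclear norm $\rho$, we show that the factor is at most of order
$$\Lambda=\min\Big\{m-n+1,\ \tfrac mn\big(1+\rho^{-2}\big)\Big\}+\rho^2 .$$
We prove a matching lower bound for the momentum-free method under every nonincreasing step-size rule, provided that $m\le n^2$, $\rho\le\sqrt n$ and $\Lambda$ exceeds a universal constant. For $m\ge 2n$, the worst case thus persists up to $\rho\approx n^{-1/2}$ and falls to the aspect ratio $m/n$ at $\rho\approx1$. In the stochastic setting, the perturbation improves both terms of the known upper bound by a factor of $n$. At bounded aspect ratio, it restores Muon's rates even with second-moment averaging and approximate polar computation.

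## 1 Introduction

Optimizers that treat weights as matrices are now common in language model pretraining. Muon (Jordan et al., 2024) moves along the polar factor of the gradient momentum. NorMuon (Li et al., 2025) also rescales the rows of that factor, so that all neurons receive updates of similar size. In experiments, this rescaling lowers the loss. In theory, it is expensive. Under operator-norm smoothness, Muon finds an $\epsilon$-stationary point in $O(\Delta L\epsilon^{-2})$ iterations (Shen et al., 2025). Zhang and Lin (2026) showed that NorMuon needs $\Omega(m\Delta L\epsilon^{-2})$ iterations for every deterministic step-size rule and all fixed momentum parameters.

Zhang and Lin place this gap next to that of the simplex method, which is fast in practice and exponential on the cube of Klee and Minty (1972). For the simplex method, an explanation came from smoothed analysis: under a suitable pivot rule, every instance becomes easy after a Gaussian perturbation (Spielman and Teng, 2004). We ask whether the same is true of row normalization.

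There is reason to expect so. The known hard instance has gradients of rank one, and the polar factor is discontinuous there. For square or wide matrices, any Gaussian perturbation gives the polar factor orthonormal rows, so normalizing them has no effect. The open case is that of tall matrices. It is also the case that matters in practice, since the ablations of Zhang and Lin trace most of NorMuon's gain to the MLP matrices, whose aspect ratio is $4$.

In this paper, we perturb the input of the polar step at every iteration and determine how the complexity depends on the size of the perturbation. The worst case is less fragile than its rank suggests, because restoring full rank only replaces $m$ by $m-n+1$. Larger perturbations keep the rows of the polar factor away from zero, which limits how much normalization can stretch the update. The factor then drops to $m/n$, although all rows of every update still have exactly the same norm.

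**Contributions.** Our results are as follows.

1. With exact gradients, we prove an upper bound of $O(\Lambda\Delta L\epsilon^{-2})$ for all $m\ge n$ and $\rho>0$. We prove a matching lower bound in the range given in the abstract. The hard objective is fixed before the perturbations are drawn, and the step-size rule may be adaptive and randomized.
2. With stochastic gradients, perturbation improves the bound $O(m\Delta L\epsilon^{-2}+m^2\Delta L\sigma^2\epsilon^{-4})$ of Zhang and Lin by a factor of $n$. At bounded aspect ratio, this extends to the full algorithm with approximate polar computation.
3. If the gradient noise is itself isotropic Gaussian, no perturbation has to be added. For small $\epsilon$, NorMuon then has the dimension-free rate $O(\Delta L\sigma^2\epsilon^{-4})$.

**Related works.** The closest work is Zhang and Lin (2026), whose assumptions and momentum analysis we use. Kim et al. (2026) view stateless NorMuon as an approximate linear minimization oracle, and their guarantees also deteriorate polynomially in $m$. Both they and Zhang and Yu (2026) note that row normalization is vacuous for wide inputs of full rank. Dewulf et al. (2026) relate small rows of the polar factor to inactive neurons. We know of no earlier guarantee for NorMuon on tall matrices that depends on the dimensions only through their ratio.

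Adding noise before a nonlinearity is a known remedy for the bias of sign descent (Chen et al., 2020; Chzhen and Schechtman, 2023). For Muon, Xie (2026) and Chen et al. (2026) show that isotropic Gaussian noise makes the mean polar factor nearly linear in a weak signal. We need estimates that hold for every signal strength, uniformly in the dimensions, and after row normalization. Appendix A credits the other techniques that we use.

## 2 Preliminaries and Technical Background

We first describe the perturbation model and then state the assumptions.

### 2.1 NorMuon with a perturbed input

We minimize a differentiable function $F:\mathbb R^{m\times n}\to\mathbb R$. Throughout, $m\ge n$ and $r=m/n$. The operator, nuclear and Frobenius norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm nuc}$ and $\|\cdot\|_F$. A *standard Gaussian* matrix has independent $N(0,1)$ entries. We use the convention $0/0=0$.

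> **Algorithm 1** (NorMuon with perturbation level $\rho$)
>
> **Input:** $X_0$; $\beta_1,\beta_2,\ell,\delta\in[0,1)$; $\rho,\alpha,\eta_t\ge0$; $M_0=0$; $v_0=0$.
>
> **For** $t=0,\dots,T-1$:
> 1. Draw a stochastic gradient $G_t$ at $X_t$ and set $M_{t+1}=\beta_1M_t+(1-\beta_1)G_t$.
> 2. Draw an independent standard Gaussian $Z_t$ and set $Y_{t+1}=M_{t+1}+\frac{\rho\|M_{t+1}\|_{\rm nuc}}{n\sqrt m}Z_t$.
> 3. Set $O_{t+1}=\mathrm{Polar}_{\ell,\delta}(Y_{t+1}/\|Y_{t+1}\|_F)$ and $v_{t+1}=\beta_2v_t+\frac{1-\beta_2}{n}\mathrm{diag}(O_{t+1}O_{t+1}^\top)$.
> 4. Obtain $\overline O_{t+1}$ by dividing row $i$ of $O_{t+1}$ by $\sqrt{v_{t+1,i}}+\alpha$.
> 5. Set $D_{t+1}=\sqrt m\,\overline O_{t+1}/\|\overline O_{t+1}\|_F$ and $X_{t+1}=X_t-\eta_tD_{t+1}$.
>
> **Return** $\widetilde X$, chosen uniformly from $X_0,\dots,X_{T-1}$.

For $\rho=0$, this is the algorithm studied by Zhang and Lin, with a factor $0.2\sqrt n$ absorbed into the step size. Since $\mathbb E\|Z_t\|_{\rm nuc}^2\le n\,\mathbb E\|Z_t\|_F^2=n^2m$, the perturbation has expected nuclear norm at most $\rho\|M_{t+1}\|_{\rm nuc}$. As in the model of Spielman and Teng, its size is relative to the input. Unlike in their model, it is redrawn at every iteration.

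The *basic version* of Algorithm 1 has $\beta_2=\alpha=\ell=\delta=0$. Its direction is $D_{t+1}=\mathcal N(Y_{t+1})$, where $\mathcal N(Y)$ is the polar factor of $Y$ with each row scaled to unit length.

### 2.2 Assumptions and basic properties

Let $F^\star=\inf F>-\infty$, and let $\Delta>0$ satisfy $F(X_0)-F^\star\le\Delta$. The following assumptions are those of Zhang and Lin.

**Assumption 2.1.** For some $L>0$ and all $X,X'$, we have $\|\nabla F(X')-\nabla F(X)\|_{\rm nuc}\le L\|X'-X\|_{\rm op}$.

**Assumption 2.2.** Given the past, $G_t$ has mean $\nabla F(X_t)$, and $\|G_t-\nabla F(X_t)\|_{\rm nuc}^2$ has mean at most $\sigma^2$.

**Assumption 2.3.** On inputs of Frobenius norm at most one, $\mathrm{Polar}_{\ell,\delta}$ keeps the singular vectors of the compact SVD. It maps every singular value into $[0,1+\delta]$, and those of size at least $\ell$ into $[1-\delta,1+\delta]$.

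Assumption 2.1 has two standard consequences (Zhang and Lin, 2026, Lemma B.1):
$$F(X')\le F(X)+\langle\nabla F(X),X'-X\rangle+\tfrac L2\|X'-X\|_{\rm op}^2,\qquad \|\nabla F(X_0)\|_{\rm nuc}\le\sqrt{2\Delta L}.\tag{2.1}$$
We count the iterations needed to reach $\mathbb E\|\nabla F(\widetilde X)\|_{\rm nuc}\le\epsilon$. Each iteration makes one oracle call.

A *step-size rule* computes $\eta_t\geq 0$ from $\{(X_s,F(X_s),\nabla F(X_s),Z_s)\}_{s\le t}$ and a private random seed. It is *nonincreasing* if $\eta_{t+1}\le\eta_t$ always holds.

## 3 Main Results

Our bounds involve three quantities:
$$V^2=\min\{m-n+1,\ r(1+\rho^{-2})\},\qquad \kappa=\min\{1,\sqrt r/\rho\},\qquad \Lambda=V^2+\rho^2 .$$
Here $V$ controls the operator norm of the update, and $\kappa$ controls its alignment with the unperturbed input. Complete proofs are in Appendix B. We have not optimized the constants.

### 3.1 Exact gradients

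We begin with the lower bound.

**Theorem 3.1.** *There are universal constants $c,C>0$ with the following property. Let $n\le m\le n^2$, $0<\rho\le\sqrt n$, $\Lambda\ge C$ and $0<\epsilon\le\frac19\sqrt{\Delta L}$. For every nonincreasing step-size rule, there is a function $F$ satisfying Assumption 2.1 and $F(X_0)-F^\star\le\Delta$ on which the basic version, with exact gradients and $\beta_1=0$, satisfies*
$$\mathbb P\Big(\|\nabla F(X_t)\|_{\rm nuc}\ge3\epsilon\ \text{ for all }\ t\le \frac{c\Lambda\Delta L}{\epsilon^2}\Big)\ge\frac12 .$$

In particular, $\mathbb E\|\nabla F(\widetilde X)\|_{\rm nuc}>\epsilon$ up to this horizon. A constant step size attains the bound.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds. Let $m\ge n$, $\rho>0$ and $0<\epsilon\le\sqrt{\Delta L}$. Run the basic version with exact gradients, $\beta_1=0$ and $\eta_t\equiv c\kappa\epsilon/(V^2L)$, where $c$ is a suitable universal constant. Then $\mathbb E\|\nabla F(\widetilde X)\|_{\rm nuc}\le\epsilon$ for some*
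$$T=O\Big(\frac{\Lambda\Delta L}{\epsilon^2}\Big).$$

For $m\ge2n$ there are four regimes. The table gives the order of the factor that multiplies $\Delta L\epsilon^{-2}$. The bound for Muon under the same perturbation is proved in Remark B.6.

| | $\rho\le n^{-1/2}$ | $n^{-1/2}\le\rho\le1$ | $1\le\rho\le\sqrt{m/n}$ | $\rho\ge\sqrt{m/n}$ |
|---|---|---|---|---|
| NorMuon, $\Lambda$ | $m$ | $m/(n\rho^2)$ | $m/n$ | $\rho^2$ |
| Muon, upper bound | $1$ | $1$ | $\rho^2$ | $\rho^2$ |

At $\rho=1$, Theorem 3.2 is a factor of $n$ below the lower bound of Zhang and Lin for the unperturbed method. Noise therefore gives a speedup that no deterministic step-size rule and no fixed momentum can give. The first column shows that full rank and randomness alone do not produce this speedup.

### 3.2 Stochastic setting

The same gain holds under arbitrary gradient noise.

**Theorem 3.3.** *Suppose that Assumptions 2.1 and 2.2 hold, and let $0<\epsilon\le\sqrt{\Delta L}$. The basic version with $\rho=1$, a suitable $\beta_1$ and a suitable constant step size satisfies $\mathbb E\|\nabla F(\widetilde X)\|_{\rm nuc}\le\epsilon$ for some*
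$$T=O\Big(\frac mn\cdot\frac{\Delta L}{\epsilon^2}+\frac{m^2}{n}\cdot\frac{\Delta L\sigma^2}{\epsilon^4}\Big).$$

At bounded aspect ratio, the gain requires neither exact polar factors nor $\beta_2=0$.

**Theorem 3.4.** *For every $\bar r\ge1$ and $\beta_2,\delta\in[0,1)$, there are $\rho,c_0>0$ with the following property. Suppose that Assumptions 2.1–2.3 hold, $n\le m\le\bar rn$, $\ell\le c_0/n$, $\alpha\ge0$ and $0<\epsilon\le\sqrt{\Delta L}$. Then Algorithm 1 with a suitable $\beta_1$ and a suitable constant step size satisfies $\mathbb E\|\nabla F(\widetilde X)\|_{\rm nuc}\le\epsilon$ for some*
$$T=O\Big(\frac{\Delta L}{\epsilon^2}+\frac{n\Delta L\sigma^2}{\epsilon^4}\Big),$$
*where the hidden constant depends only on $\bar r$, $\beta_2$ and $\delta$.*

These are the rates that Zhang and Lin quote for Muon. The requirement $\ell=O(1/n)$ has the same order as the one in their upper bounds. Our last result concerns the unperturbed algorithm.

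**Theorem 3.5.** *Suppose that Assumption 2.1 holds and that $G_t=\nabla F(X_t)+\frac{\sigma}{n\sqrt m}Z_t'$ for independent standard Gaussian $Z'_t$, so that Assumption 2.2 holds. Let $0<\epsilon\le\min\{\sqrt{\Delta L},\,\sigma m^{-1/4},\,\sigma r^{-1/2}\}$. The basic version with $\rho=\beta_1=0$ and a suitable constant step size satisfies $\mathbb E\|\nabla F(\widetilde X)\|_{\rm nuc}\le\epsilon$ for some $T=O(\Delta L\sigma^2\epsilon^{-4})$, with a universal constant.*

### 3.3 Proof sketches

**Lower bound.** Zhang and Lin place bumps at the points that the algorithm will visit. With random directions these points cannot be predicted, so we use a different construction.

The gradient has a fixed diagonal block on $n-2$ rows, which keeps its nuclear norm above $3\epsilon$. The remaining rows carry two small gradient components, with associated coordinates $y$ and $z$. Normalization amplifies these rows, so $y$ and $z$ move by about $\eta_tV$ per step. Along $y$, the objective is a rising sawtooth whose slope is negative at most points. A long step that starts on such a slope increases $y$, and therefore climbs. The coordinate $z$ advances steadily and resamples the phase of the sawtooth, which keeps the iterates from settling between two teeth.

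For steps above a threshold of order $\kappa\epsilon/(V^2L)$, the climb outweighs the descent on the diagonal block. Shorter steps gain only $O(\epsilon^2/(\Lambda L))$ on average.

**Upper bound.** Let $\|M\|_{\rm nuc}=1$, let $Y$ be its perturbation, and let $D=\mathcal N(Y)$. By (2.1), it suffices to prove
$$\mathbb E\|D\|_{\rm op}^2=O(V^2),\qquad \mathbb E\langle M,D\rangle=\Omega(\kappa).$$
For the first bound, note that half of the singular values of $Y$ are $O((1+\rho)/n)$. The noise in each row has a constant fraction of its energy in the corresponding directions. Hence every row of the polar factor is likely to have squared norm $\Omega(1/(r(1+\rho^{-2})))$.

For the second bound, even the sign is not obvious, because the noise may exceed the signal. We remove one row and work in the eigenbasis of the Gram matrix of the others. In this basis, orthogonalization and normalization preserve the sign of every coordinate of the removed row, and the resulting magnitudes do not depend on those signs. Averaging over the signs shows that each row separately is aligned with the corresponding row of $M$ in expectation. We quantify this and sum over the rows.

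## 4 Conclusion

The factor $m$ in the complexity of NorMuon is stable under small perturbations of the polar input. Perturbations of constant relative size reduce it to the aspect ratio, which does not grow with the width of a transformer. In the smoothed model, the worst-case penalty thus disappears at the shapes where NorMuon is most useful.

Our results do not show that NorMuon is faster than Muon. We report no experiments, and we do not claim that training noise is isotropic. The lower bound does not cover momentum, increasing step sizes, $m>n^2$ or $\rho>\sqrt n$, and we have no lower bound to match Theorem 3.3.

## A Further Related Works

**Perturbed matrices.** Conditioning on all rows but one is a standard step in the smoothed analysis of condition numbers (Sankar et al., 2006). The regularized row norms in Lemma B.1 are ridge leverage scores (El Alaoui and Mahoney, 2015). The perturbation identity in Lemma B.2 is a one-vector form of the Sylvester-equation argument for polar factors (Li, 1995).

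**Signs and ratchets.** The sign of a scalar with symmetric noise is correct at least half of the time, a fact used in the analysis of signSGD (Bernstein et al., 2018). Lemma B.3 finds a basis in which this reasoning applies to the normalized polar factor. Uphill motion in an asymmetric sawtooth potential is familiar from Brownian ratchets (Reimann, 2002). We use no result from that literature.

## B Missing Proofs

Below, $c$ and $C$ denote positive universal constants, $Z$ is standard Gaussian, and $\|\cdot\|$ is the Euclidean norm.

A Gaussian perturbation $Y$ almost surely has full column rank and nonzero rows $y_i^\top$. We write $o_i^\top$ for the rows of its polar factor $O=Y(Y^\top Y)^{-1/2}$, and
$$\tau_i=\|o_i\|^2=y_i^\top(Y^\top Y)^{-1}y_i .$$
Then $\tau_i\le1$ and $\sum_i\tau_i=n$. The rows of $D=\mathcal N(Y)$ are $d_i=o_i/\sqrt{\tau_i}$. The map $\mathcal N$ is invariant under positive scaling, so we may normalize the unperturbed input.

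We use three standard facts.

- **(F1)** Let $Z$ be $p\times q$ and $x\geq 0$. Each of the events $\|Z\|_F>\sqrt{pq}+x$, $\|Z\|_{\rm op}>\sqrt p+\sqrt q+x$ and, when $p\geq q$, $\sigma_{\min}(Z)<\sqrt p-\sqrt q-x$ has probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** If $z\in\mathbb R^d$ is Gaussian with identity covariance and any mean, then $\mathbb P(\|z\|^2\le d/4)\le e^{-2d/7}$. This follows from Markov's inequality and $\mathbb Ee^{-3\|z\|^2/2}\le2^{-d}$.
- **(F3)** If $Q$ is uniform on $SO(d)$ with $d\ge3$, and $f$ is $1$-Lipschitz in the Frobenius norm, then $\mathbb P(|f(Q)-\mathbb Ef(Q)|\ge x)\le2e^{-cdx^2}$ (Vershynin, 2018, Theorem 5.2.7).

Finally, put $\lambda=\kappa/V$. We always have $V^2\ge r$. If $\rho^2\le r$, then $\lambda^{-2}=V^2\ge\rho^2$. If $\rho^2>r$, then $V^2\le2r$, and $\lambda^{-2}=V^2\rho^2/r$ lies between $\max\{V^2,\rho^2\}$ and $2\rho^2$. In both cases,
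$$\Lambda/2\le\lambda^{-2}\le2\Lambda.\tag{B.1}$$

### B.1 Row norms after perturbation

**Lemma B.1.** *Let $\|M\|_{\rm nuc}\le1$, $s=\rho/(n\sqrt m)$ and $Y=M+sZ$. Put $\mu=2(1+2\rho)/n$ and $\theta=\big(321r(1+\rho^{-2})\big)^{-1}$.*

*(a) For each $i$, with probability at least $1-2e^{-n/7}$,*
$$\|Y\|_{\rm nuc}\le1+2\rho\qquad\text{and}\qquad y_i^\top(Y^\top Y+\mu^2I)^{-1}y_i\ge\theta .$$

*(b) We have $\mathbb E\|D\|_{\rm op}^2\le327V^2$ and $\mathbb P(\|D\|_{\rm op}>18V)\le2me^{-n/7}$.*

*Proof.* (a) Let $S=Y^\top Y-y_iy_i^\top$. Let $\Pi$ project onto the eigenvectors of $S$ with the $\lceil n/2\rceil$ smallest eigenvalues, and put $w=\Pi y_i$. The projector $\Pi$ is independent of $y_i$. By (F1) and (F2), with probability at least $1-2e^{-n/7}$,
$$\|Z\|_F\le2\sqrt{mn}\qquad\text{and}\qquad\|w\|^2\ge s^2n/8 .$$
On this event, $\operatorname{tr}S^{1/2}\le\|Y\|_{\rm nuc}\le1+s\sqrt n\|Z\|_F\le1+2\rho$. For each selected eigenvalue, at least $n/2$ eigenvalues of $S$ are as large. The selected eigenvalues are therefore at most $\mu^2$. By the Cauchy–Schwarz inequality,
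$$y_i^\top(Y^\top Y+\mu^2I)^{-1}y_i\ge\frac{\langle y_i,w\rangle^2}{w^\top(S+y_iy_i^\top+\mu^2I)w}\ge\frac{1}{1+2\mu^2/\|w\|^2}.$$
Finally, $2\mu^2/\|w\|^2\le64r(2+1/\rho)^2\le320r(1+\rho^{-2})$.

(b) We have $D^\top D=\sum_io_io_i^\top/\tau_i$ and $\sum_io_io_i^\top=I$. Hence $D^\top D=I+\sum_i(1-\tau_i)d_id_i^\top$, which gives $\|D\|_{\rm op}^2\le1+m-n$.

Let $N$ be the number of rows with $\tau_i<\theta$. Separating these rows gives $\|D\|_{\rm op}^2\le\theta^{-1}+N$. By (a), $\mathbb P(N>0)\le\mathbb EN\le2me^{-n/7}\le6r$. Both claims follow. ∎

### B.2 Proof of Theorem 3.1

Here $m\le n^2$ and $\rho^2\le n$, so $\Lambda\le2n^2$. By taking the constant in the hypothesis $\Lambda\ge C$ large, we may assume that $n$ is larger, and $\lambda$ smaller, than any given universal constant. Also $\rho^2\Lambda\le r\rho^2+r+\rho^4\le3n^2$. With (B.1) and the definition of $\kappa$, we get
$$\rho/n\le3\lambda,\qquad\kappa\ge n^{-1/2}.\tag{B.2}$$

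Let $J=\{n-1,\dots,m\}$ and $k=|J|=m-n+2$. Split $J$ into sets $J_1,J_2$ of size at least $k/3$, and let $u_j=\mathbf 1_{J_j}/\sqrt{|J_j|}$. Define the $m\times n$ matrices
$$H=\frac1{n-2}\sum_{i\le n-2}e_ie_i^\top,\qquad U_1=u_1e_{n-1}^\top,\qquad U_2=u_2e_n^\top .$$
They satisfy $\|H+a_1U_1+a_2U_2\|_{\rm nuc}=1+|a_1|+|a_2|$. We first describe one step at a gradient of this form.

**Lemma B.2.** *There is a universal $C_1\ge1$ such that the following holds for large $n$. Let $G=H+a_1U_1+a_2U_2$ with $|a_1|+|a_2|\le1$. Let $s=\rho\|G\|_{\rm nuc}/(n\sqrt m)$ and $Y=G+sZ$. With probability at least $1-n^{-2}$,*

*(i) $\|D\|_{\rm op}\le C_1V$;*

*(ii) $|\langle H,D\rangle|\le C_1\kappa$;*

*(iii) $\langle U_j,D\rangle\ge V/C_1$ for each $j\in\{1,2\}$ with $a_j\ge C_1\lambda$.*

*Proof.* (i) By Lemma B.1(b), $\|D\|_{\rm op}\le18V$ except with probability $2me^{-n/7}$.

(ii) The rows of $D$ are unit vectors, so $|\langle H,D\rangle|\le1$. It remains to prove the bound $C\sqrt r/\rho$.

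Let $R=\mathrm{diag}(Q,I_2)$, where $Q$ is independent and uniform on $SO(n-2)$. The matrix $Y^0=Y-H$ has the same law as $Y^0R$, and $\mathcal N(Y^0R)=\mathcal N(Y^0)R$. Given $Y^0$, the function $Q\mapsto\langle H,\mathcal N(Y^0)R\rangle$ has mean zero and is $(n-2)^{-1/2}$-Lipschitz. By (F3), for large $C$,
$$\mathbb P\big(|\langle H,\mathcal N(Y^0)\rangle|\ge C\sqrt r/\rho\big)\le2e^{-4nm/\rho^2}.$$
The density of $Y$ relative to $Y^0$ has second moment $e^{\|H\|_F^2/s^2}\le e^{2nm/\rho^2}$. By the Cauchy–Schwarz inequality, the same event for $Y$ has probability at most $2e^{-nm/\rho^2}\le2e^{-m}$.

(iii) Let $Z_J$ consist of the rows of $Z$ in $J$. By (F1), except with probability $2e^{-n/2}$, we have $\|Z\|_{\rm op}\le3\sqrt m$ and $\|Z_J\|_F^2\le4kn$. Work on this event and on the event in (i). By (B.2), $\|sZ\|_{\rm op}\le6\rho/n\le18\lambda$. We claim that
$$\sum_{i\in J}\tau_i\le290\,k/V^2.\tag{B.3}$$

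If $\rho\ge1/12$, then $V^2\le145r$. Since $m\le2\max\{k,n\}$, the sum is at most $\min\{k,n\}\le2k/r$, and (B.3) follows.

If $\rho<1/12$, let $Y'$ consist of the first $n-2$ columns of $Y$. Then $\sigma_{\min}(Y')\ge1/(2n)$, and the rows of $Y'$ in $J$ contain only noise. The projectors onto the ranges of $Y$ and $Y'$ differ by a projector of rank two. Hence
$$\sum_{i\in J}\tau_i\le2+4n^2s^2\|Z_J\|_F^2\le2+64\rho^2k/r .$$
Since $V^2\le\min\{k,2r/\rho^2\}$, this again gives (B.3).

Now suppose $a=a_j\ge C_1\lambda$ and write $U_j=ue^\top$. Then $Ge=au$ and $G^\top u=ae$. The matrix $P=YO^\top=OY^\top$ is positive semidefinite, and $PO=Y$. Therefore
$$(P+aI)(Oe-u)=sZe-sOZ^\top u .$$
It follows that $\|Oe-u\|\le36\lambda/a\le10^{-4}$ when $C_1$ is large.

Let $B=\{i\in J_j:(Oe)_i<u(i)/2\}$, where $u(i)$ is the $i$th entry of $u$. The restriction of $u$ to $B$ has norm at most $2\cdot10^{-4}$. The rows in $B$ thus contribute at least $-36\cdot10^{-4}V$ to $u^\top De$. By Hölder's inequality, the other rows contribute at least
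$$\frac12\sum_{i\in J_j\setminus B}\frac{u(i)^2}{\sqrt{\tau_i}}\ \ge\ \frac{\big(\sum_{i\in J_j\setminus B}u(i)^2\big)^{3/2}}{2\big(\sum_{i\in J_j}u(i)^2\tau_i\big)^{1/2}}\ \ge\ \frac{V}{61}.$$
The last step uses $u(i)^2\le3/k$ and (B.3). Hence $\langle U_j,D\rangle\ge V/100$.

Since $m\le n^2$, the failure probabilities sum to at most $n^{-2}$ for large $n$. ∎

**The objective.** By translation, assume $X_0=0$. Put $C_2=4C_1^3$ and $p=1/(100C_1C_2)$. We fix two auxiliary functions.

- Let $\chi$ be a smooth $1$-periodic function with $|\chi|\le2$ and with $\chi'=-2$ outside a set of measure $p$ in each period.
- Let $\varphi(z)=\cos^2(\pi z/2)$ for $|z|\le1$ and $\varphi(z)=0$ otherwise. Then $\sum_{j\in\mathbb Z}\varphi(z-j)=1$, $|\varphi'|\le2$, and $\varphi'$ is Lipschitz.

For a universal constant $C_3$ chosen below, set
$$\gamma=3\epsilon,\quad A_1=C_2\lambda,\quad A_2=2C_1\lambda,\quad w_1=C_3\gamma\lambda/L,\quad w_2=16A_1w_1/A_2 .$$
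Let the *phases* $(\zeta_j)_{j\in\mathbb Z}$ be independent and uniform on $[0,1]$. With $y=-\langle U_1,X\rangle$ and $z=-\langle U_2,X\rangle$, define
$$\Psi(X)=\langle H,X\rangle+A_1y-A_2z,\qquad \omega(y,z)=A_1w_1\sum_{j\in\mathbb Z}\varphi\Big(\frac z{w_2}-j\Big)\chi\Big(\frac y{w_1}-\zeta_j\Big),$$
$$F_0(X)=\gamma\big(\Psi(X)+\omega(y,z)-\omega(0,0)\big).$$
Then $\nabla F_0=\gamma(H+a_1U_1+a_2U_2)$, where $a_1=-A_1-\partial_y\omega$ and $a_2=A_2-\partial_z\omega$.

Call $j$ *active* at $X$ if $|z/w_2-j|<1$. At most two indices are active. We record four properties.

- We have $|\partial_z\omega|\le8A_1w_1/w_2=A_2/2$. Thus $a_2\ge C_1\lambda$ everywhere.
- If $\chi'(y/w_1-\zeta_j)=-2$ for all active $j$, then $a_1=A_1\ge C_1\lambda$.
- Both $|a_1|+|a_2|$ and $A_1+A_2$ are $O(\lambda)$, so we may assume that they are at most $1$. Hence $\gamma\le\|\nabla F_0\|_{\rm nuc}\le2\gamma$.
- Since $w_2\ge w_1$, the partial derivatives of $\gamma\omega$ have Lipschitz constant $O(\gamma A_1/w_1)=O(L/C_3)$. Both $y$ and $z$ are $1$-Lipschitz in the operator norm. We choose $C_3$ so that $F_0$ satisfies Assumption 2.1 with constant $L/2$.

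Let $h$ be the $C^1$ function with $h(v)=v$ for $v\ge-\Delta/2$ and $h'(v)=\max\{0,\frac32+v/\Delta\}$ for $v\le-\Delta/2$. Set $F=h\circ F_0$. Then $F(X_0)=0$ and $F\ge-\Delta$. Since $0\le h'\le1$ and $h'$ is $\Delta^{-1}$-Lipschitz, $F$ satisfies Assumption 2.1 with constant $L/2+4\gamma^2/\Delta\le L$.

We analyze the run on $F_0$. It agrees with the run on $F$ as long as $F_0(X_t)\ge-\Delta/2$, and during that time $\|\nabla F(X_t)\|_{\rm nuc}\ge3\epsilon$. For small $\lambda$, we have $|F_0-\gamma\Psi|\le4\gamma A_1w_1\le\Delta/4$. It therefore suffices to show that, with probability at least $1/2$,
$$\gamma\Psi(X_T)\ge-\Delta/4\qquad\text{for all }T\le c\Lambda\Delta L/\epsilon^2.\tag{B.4}$$
This probability includes the phases. Fubini's theorem then gives a fixed choice of phases, and hence a fixed $F$, with the same guarantee.

**Classification of the steps.** Write $z_t$ for the value of $z$ at $X_t$. We call an index $t$

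- *typical* if $D_{t+1}$ satisfies (i)–(iii) of Lemma B.2;
- *fresh* if $t=0$ or $z_t\ge\max_{t'<t}z_{t'}+2w_2$;
- *unlucky* if it is fresh and $a_1(X_t)\ne A_1$;
- *good* if it is typical, fresh and not unlucky.

The increment of $\Psi$ at step $t$ is
$$\eta_t\big(-\langle H,D_{t+1}\rangle+A_1\langle U_1,D_{t+1}\rangle-A_2\langle U_2,D_{t+1}\rangle\big).$$
Using $\lambda V=\kappa$, $\|D_{t+1}\|_{\rm op}\le\sqrt m\le n$ and (B.2), we obtain
$$\frac{\Psi(X_{t+1})-\Psi(X_t)}{\kappa}\ \ge\ \begin{cases}(C_2/C_1-C_1-2C_1^2)\,\eta_t\ge\eta_t,&t\text{ good},\\ -2C_1C_2\,\eta_t,&t\text{ typical},\\ -2n^{3/2}\eta_t,&\text{always}.\end{cases}\tag{B.5}$$

**Atypical and unlucky indices are rare.** Given the past, an index is atypical with probability at most $n^{-2}$.

Reveal each phase when it first becomes active. The point $X_t$ depends only on phases revealed before time $t$. If $t$ is fresh, the phases active at $X_t$ have not yet been revealed, so they are still uniform. An index is therefore unlucky with conditional probability at most $2p$.

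Adapted events with conditional probabilities at most $q$ can be coupled below independent Bernoulli$(q)$ variables. The running means of those variables form a reverse martingale. By Doob's inequality, these means never exceed $4q$ with probability at least $3/4$. Thus, with probability at least $1/2$, for every $T$ there are at most $4n^{-2}T$ atypical and at most $8pT$ unlucky indices below $T$. We work on this event.

Give index $t$ the *weight* $\eta_t$, and put $\Sigma_T=\sum_{t<T}\eta_t$. The weights are nonincreasing. Summation by parts shows that the atypical indices below $T$ have total weight at most $4n^{-2}\Sigma_T$, and the unlucky ones at most $8p\Sigma_T$.

**Long steps climb.** Let $\bar\eta=4C_1w_2/V$, and let $T_1\le\infty$ be the first index with $\eta_t<\bar\eta$. Fix a finite $T\le T_1$. Consider the lag $R_t=\max_{t'\le t}z_{t'}-z_t$. It satisfies $R_0=0$ and $R_{t+1}=\max\{R_t-(z_{t+1}-z_t),0\}$.

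An atypical step increases the lag by at most $n\eta_t$. A typical step $t<T$ has $z_{t+1}-z_t\ge\eta_tV/C_1\ge4w_2$, so it does not increase the lag. If in addition $t+1$ is not fresh, then $R_t>z_{t+1}-z_t-2w_2$. In that case, the lag decreases by at least $\eta_tV/(2C_1)\ge\eta_t/(2C_1)$.

The total decrease cannot exceed the total increase. Since $\eta_{t+1}\le\eta_t$, the indices below $T$ that are not fresh have weight at most $(1+2C_1n)\cdot4n^{-2}\Sigma_T$. For large $n$, the indices that are not good thus have weight at most $9p\Sigma_T$. By (B.5),
$$\Psi(X_T)\ge\kappa\Sigma_T\big(1-9p-18pC_1C_2-8n^{-1/2}\big)\ge\tfrac12\kappa\Sigma_T\ge0 .$$

**Short steps are slow.** Let $T>T_1$. We have $\Psi(X_{T_1})\ge0$, and all step sizes from $T_1$ on are below $\bar\eta$. By (B.5),
$$\Psi(X_T)\ge-\bar\eta\kappa\big(2C_1C_2+8n^{-1/2}\big)T\ge-3C_1C_2\,\bar\eta\kappa T .$$
By (B.1), $\gamma\bar\eta\kappa=4C_1\gamma w_2\lambda=O(\epsilon^2/(\Lambda L))$. This proves (B.4), and with it Theorem 3.1. ∎

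### B.3 Proof of Theorems 3.2–3.5

In the next two lemmas, $M$ has rows $g_i^\top$ and $\|M\|_{\rm nuc}=1$. We set
$$s=\frac{\rho}{n\sqrt m},\qquad Y=M+sZ,\qquad\nu=s\sqrt m,\qquad K=(M^\top M+\nu^2I)^{1/2}.$$
We first bound the alignment of a single row.

**Lemma B.3.** *For every $i$,*
$$\mathbb E\langle g_i,d_i\rangle\ge\frac{g_i^\top K^{-1}g_i}{200\sqrt{\mathbb E\tau_i}}.$$

*Proof.* Drop the index $i$ and assume $g\ne0$. The matrix $S=Y^\top Y-yy^\top$ is independent of $y$. Let $\omega_j$ be its eigenvalues, and let $y^j,g^j$ be the coordinates of $y,g$ in an orthonormal eigenbasis. Given $S$, the $y^j$ are independent with laws $N(g^j,s^2)$.

For positive definite $A$, we have $A^{-1/2}=\frac2\pi\int_0^\infty(A+x^2I)^{-1}dx$. Applying this to $A=S+yy^\top$ and using the Sherman–Morrison formula, we find that the $j$th coordinate of $o$ is
$$y^j\cdot\frac2\pi\int_0^\infty\frac{dx}{(\omega_j+x^2)(1+q_x)},\qquad\text{where}\quad q_x=\sum_l\frac{(y^l)^2}{\omega_l+x^2}.$$
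Thus $q_x$ and $\tau=\|o\|^2$ depend only on $S$ and the absolute values $|y^l|$. Given these, $y^j$ has mean $|y^j|\tanh(g^j|y^j|/s^2)$. Averaging over the signs and then applying Tonelli's theorem gives
$$\mathbb E\langle g,d\rangle=\frac2\pi\int_0^\infty\mathbb E\bigg[\frac1{(1+q_x)\sqrt\tau}\sum_j\frac{|g^jy^j|\tanh(|g^jy^j|/s^2)}{\omega_j+x^2}\bigg]dx.\tag{B.6}$$
The integrand is nonnegative. We bound it from below for $x\ge\nu$.

Given $S$, the event $|y^j|\ge\max\{|g^j|,s\}$ has probability at least $0.3$. On this event the $j$th numerator is at least $\frac34(g^j)^2$, because $\tanh v\ge\frac34\min\{v,1\}$ for $v\geq 0$. Put $\Gamma=g^\top(S+x^2I)^{-1}g$. The sum in (B.6) is then at least $\frac34\Gamma W$, where $W\in[0,1]$ is a weighted average of the indicators of these events. The weights depend only on $S$, so $\mathbb EW\ge0.3$.

Let $w=(K^2+x^2I)^{-1}g$ and $\overline\Gamma=\langle g,w\rangle$. Since $gg^\top\preceq K^2$, we have $\overline\Gamma\le1$. The Cauchy–Schwarz inequality gives $\overline\Gamma^2\le\Gamma\cdot w^\top(S+x^2I)w$. Since $\mathbb ES\preceq K^2$, it follows that $\mathbb E[1/\Gamma]\le1/\overline\Gamma$.

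Also, $\mathbb E[q_x\mid S]\le\Gamma+s^2n/x^2\le\Gamma+1$. Hence $Q=(1+q_x)/\Gamma$ satisfies $\mathbb EQ\le1+2/\overline\Gamma\le3/\overline\Gamma$. By Hölder's inequality,
$$0.3\le\mathbb EW^{2/5}\le\Big(\mathbb E\frac{W}{Q\sqrt\tau}\Big)^{2/5}(\mathbb EQ)^{2/5}(\mathbb E\tau)^{1/5}.$$
The expectation in (B.6) is therefore at least $0.3^{5/2}\,\overline\Gamma/(4\sqrt{\mathbb E\tau})$.

Finally, $K\succeq\nu I$ implies $\frac2\pi\int_\nu^\infty(K^2+x^2I)^{-1}dx\succeq\frac12K^{-1}$. The lemma follows from $0.3^{5/2}/8>1/200$. ∎

We now sum over the rows.

**Lemma B.4.** *We have $\mathbb E\langle M,D\rangle\ge10^{-4}\kappa$.*

*Proof.* Let $p_i=g_i^\top K^{-2}g_i$. We first show that
$$\mathbb E\tau_i\le64(p_i+1/r).\tag{B.7}$$
This is trivial for $r\le16$, so let $r>16$. Choose $P\in\mathbb R^{(m-n)\times m}$ with orthonormal rows and $PM=0$. Then $PY=sPZ$, and $PZ$ is standard Gaussian. By (F1) with $x=\sqrt m/5$, except with probability $2e^{-m/50}\le37/r$,
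$$\sigma_{\min}(Y)\ge\nu/2\qquad\text{and}\qquad\|sZ\|_{\rm op}\le3\nu/2 .$$
On this event, $\nu\|w\|\le2\|Yw\|$ and $\|Mw\|\le4\|Yw\|$ for all $w$. So $K^2\preceq20Y^\top Y$ and $\tau_i\le20y_i^\top K^{-2}y_i$. Since $\mathbb E[y_i^\top K^{-2}y_i]\le p_i+1/r$ and $\tau_i\le1$ always, (B.7) follows.

Put $\mathcal A=\mathbb E\langle M,D\rangle$. Let $\widetilde M=\nu MK^{-1}$, with rows $h_i^\top$. We bound $\|M-\widetilde M\|_{\rm nuc}$ and $\|\widetilde M\|_{\rm nuc}$ in terms of $\mathcal A$.

Let $\sigma_j$ be the singular values of $M$. Lemma B.3 and $\tau_i\le1$ give
$$\|M-\widetilde M\|_{\rm nuc}=\sum_j\sigma_j\Big(1-\frac{\nu}{\sqrt{\sigma_j^2+\nu^2}}\Big)\le\sum_j\frac{\sigma_j^2}{\sqrt{\sigma_j^2+\nu^2}}=\sum_ig_i^\top K^{-1}g_i\le200\mathcal A .$$
Next, $g_i^\top K^{-1}g_i\ge\nu p_i$ and $\|h_i\|^2=\nu^2p_i$. Lemma B.3 and (B.7) give
$$1600\mathcal A\ge\Phi:=\sum_i\frac{\|h_i\|^2}{\sqrt{\|h_i\|^2+ns^2}}.$$
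Split the rows of $\widetilde M$ according to whether $\|h_i\|\ge s\sqrt n$. The long rows form a matrix whose nuclear norm is at most the sum of their lengths, which is at most $\sqrt2\Phi$. The short rows form a matrix with squared Frobenius norm at most $\sqrt{2n}\,s\Phi$. Its nuclear norm is therefore at most $(\sqrt2sn^{3/2}\Phi)^{1/2}$. Since $sn^{3/2}=\rho/\sqrt r$, we obtain
$$1=\|M\|_{\rm nuc}\le2500\,\mathcal A+\big(2500\,\mathcal A\rho/\sqrt r\big)^{1/2}.$$
One of the two terms is at least $1/2$, which proves the lemma. ∎

The next lemma adapts the momentum argument of Zhang and Lin to random directions.

**Lemma B.5.** *Suppose that Assumptions 2.1 and 2.2 hold, $0<\epsilon\le\sqrt{\Delta L}$ and $0<a\le1\le b$. Let $\mathbb E_t$ denote expectation over $Z_t$, given everything drawn before it. Suppose that for all $t$,*
$$\mathbb E_t\langle M_{t+1},D_{t+1}\rangle\ge a\|M_{t+1}\|_{\rm nuc},\qquad\mathbb E_t\|D_{t+1}\|_{\rm op}^2\le b^2,\qquad\|D_{t+1}\|_F\le\sqrt m .$$
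*Choose*
$$1-\beta_1=\vartheta:=\min\Big\{1,\frac{a^2\epsilon^2}{64m\sigma^2}\Big\},\qquad\eta_t\equiv\eta:=\frac{a\vartheta\epsilon}{16b^2L},\qquad T=\Big\lceil\frac{64b^2\Delta L}{a^2\vartheta\epsilon^2}\Big\rceil,$$
*with $\vartheta=1$ if $\sigma=0$. Then $\mathbb E\|\nabla F(\widetilde X)\|_{\rm nuc}\le\epsilon$.*

*Proof.* Write $M_{t+1}=\nabla F(X_t)+E_t+B_t$, where
$$E_t=-\beta_1^{t+1}\nabla F(X_0)+\sum_{j=1}^t\beta_1^{t-j+1}\big(\nabla F(X_{j-1})-\nabla F(X_j)\big),\qquad B_t=\vartheta\sum_{j=0}^t\beta_1^{t-j}\big(G_j-\nabla F(X_j)\big).$$
Assumption 2.1 and (2.1) give $\mathbb E\|E_t\|_{\rm nuc}\le\beta_1^{t+1}\sqrt{2\Delta L}+L\eta b/\vartheta$. The terms of $B_t$ are martingale differences, so $\mathbb E\|B_t\|_F\le\sigma\sqrt\vartheta$.

We have $\|\mathbb E_tD_{t+1}\|_{\rm op}\le b$ and $\|B_t\|_{\rm nuc}\le\sqrt m\|B_t\|_F$. Hence
$$\mathbb E_t\langle\nabla F(X_t),D_{t+1}\rangle\ge a\|\nabla F(X_t)\|_{\rm nuc}-2b\|E_t\|_{\rm nuc}-2\sqrt m\|B_t\|_F .$$
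Inserting this into (2.1) and summing over $t<T$ gives
$$\mathbb E\|\nabla F(\widetilde X)\|_{\rm nuc}\le\frac{\Delta}{a\eta T}+\frac{2b\sqrt{2\Delta L}}{a\vartheta T}+\frac{2b^2L\eta}{a\vartheta}+\frac{2\sigma\sqrt{m\vartheta}}{a}+\frac{b^2L\eta}{2a}.$$
With our parameters, the right side is at most $\big(\frac14+\frac{\sqrt2}{32}+\frac18+\frac14+\frac1{32}\big)\epsilon<\epsilon$. ∎

*Proof of Theorems 3.2 and 3.3.* If $M_{t+1}=0$, then $D_{t+1}=0$. Otherwise, apply Lemmas B.1(b) and B.4 to $M_{t+1}/\|M_{t+1}\|_{\rm nuc}$. In both cases, the hypotheses of Lemma B.5 hold with $a=10^{-4}\kappa$ and $b^2=327V^2$.

For $\sigma=0$, the lemma selects $\beta_1=0$ and $T=O(\lambda^{-2}\Delta L/\epsilon^2)$. Theorem 3.2 follows from (B.1).

For $\rho=1$, we have $\kappa=1$ and $V^2\le2r$. Thus $T=O\big(r\Delta L\epsilon^{-2}(1+m\sigma^2\epsilon^{-2})\big)$, which is Theorem 3.3. ∎

*Proof of Theorem 3.4.* Set
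$$a_0=\frac{(1-\delta)\sqrt{1-\beta_2}}{2(1+\delta)},\qquad\rho=\frac{a_0}{2\sqrt{\bar r}},\qquad\theta_0=\frac1{321\bar r(1+\rho^{-2})},\qquad c_0=\sqrt{\theta_0}\le\frac12 .$$
We verify the hypotheses of Lemma B.5 with $a$ and $b$ depending only on $\bar r,\beta_2,\delta$. Condition on the past, drop the time index, and normalize $\|M\|_{\rm nuc}=1$.

Lemma B.2 of Zhang and Lin (2026) applies to any sequence of inputs to the polar step. In our scaling, it states that for $\ell<1/n$ and all $\alpha\geq 0$,
$$\langle Y,D\rangle\ge\frac{(1-\delta)(1-n\ell)\sqrt{1-\beta_2}}{1+\delta}\|Y\|_{\rm nuc}.$$
The coefficient is at least $a_0$, and $\mathbb E\|Y\|_{\rm nuc}\ge1$ by Jensen's inequality. Therefore
$$\mathbb E\langle M,D\rangle\ge a_0-s\sqrt m\,\mathbb E\|Z\|_F\ge a_0-\rho\sqrt r\ge a_0/2 .$$

For the operator norm, suppose that the event of Lemma B.1(a) holds for all rows. Let $\sigma_j$ be the singular values of $Y$, and let $U$ be its matrix of left singular vectors. Then, for all $i$,
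$$\sum_jU_{ij}^2\frac{\sigma_j^2}{\sigma_j^2+\mu^2}\ge\theta_0 .$$
Since $\ell\|Y\|_F\le\ell n\mu/2$, the indices with $\sigma_j<\ell\|Y\|_F$ contribute at most $\theta_0/4$ to this sum. By Assumption 2.3, every row of the approximate polar factor $O$ has squared norm at least $\theta_1:=\frac34(1-\delta)^2\theta_0$.

All approximate polar factors have operator norm at most $2$. Hence $(1-\beta_2)\theta_1\le nv_i\le4$ for all $i$. The row weights $1/(\sqrt{v_i}+\alpha)$ thus differ by a factor of at most $2/\sqrt{(1-\beta_2)\theta_1}$, and
$$\|D\|_{\rm op}\le\frac{2}{\sqrt{(1-\beta_2)\theta_1}}\cdot\frac{\sqrt m\|O\|_{\rm op}}{\|O\|_F}\le\frac{4}{\theta_1\sqrt{1-\beta_2}}.$$
The complementary event has probability at most $2me^{-n/7}$, and $\|D\|_{\rm op}^2\le m$ always. This event contributes at most $2m^2e^{-n/7}=O(\bar r^2)$ to $\mathbb E\|D\|_{\rm op}^2$. Lemma B.5 and $m\le\bar rn$ complete the proof. ∎

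*Proof of Theorem 3.5.* Let $\gamma_t=\|\nabla F(X_t)\|_{\rm nuc}$ and $\phi(\gamma)=\min\{\gamma,\sqrt r\gamma^2/\sigma\}$. If $\gamma_t>0$, then $G_t$ is a perturbation of $\nabla F(X_t)$ at level $\sigma/\gamma_t$. Given the past, Lemmas B.4 and B.1(b) yield
$$\mathbb E\langle\nabla F(X_t),D_{t+1}\rangle\ge10^{-4}\phi(\gamma_t),$$
$$\mathbb E\|D_{t+1}\|_{\rm op}^2\le C\Big(r+\min\Big\{m,\frac{r\gamma_t^2}{\sigma^2}\Big\}\Big)\le C\Big(r+\frac{\sqrt{mr}}{\sigma}\phi(\gamma_t)\Big).$$
Both bounds also hold when $\gamma_t=0$, by Lemma B.1 with $M=0$ at level $1$.

Take $\eta=c\epsilon^2/(L\sigma\sqrt r)$ and $T=\lceil\Delta/(L\eta^2r)\rceil=O(\Delta L\sigma^2\epsilon^{-4})$. Since $\epsilon\le\sigma m^{-1/4}$, we have $L\eta\sqrt{mr}/\sigma\le c$. For small $c$, the part of the quadratic term in (2.1) that involves $\phi$ is at most half of the guaranteed descent. Summing over $t<T$ gives
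$$\frac1T\sum_{t<T}\mathbb E\phi(\gamma_t)\le C'\Big(\frac{\Delta}{\eta T}+L\eta r\Big)\le\frac{2C'c\sqrt r\,\epsilon^2}{\sigma},$$
where $C'$ is universal and independent of $c$.

Since $\epsilon\le\sigma/\sqrt r$, every $\gamma\ge0$ satisfies $\gamma\le\frac\epsilon2+\frac{2\sigma}{\sqrt r\epsilon}\phi(\gamma)$. Hence $\mathbb E\|\nabla F(\widetilde X)\|_{\rm nuc}\le(\frac12+4C'c)\epsilon$, which is at most $\epsilon$ for small $c$. ∎
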